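\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3.3cm,right=3.3cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nn}{\mathbf{n}}
\renewcommand{\div}{\operatorname{div}}

\begin{document}
\title{Adaptivity Removes One Dimension\\ in the Binary Mumford-Shah Model\\ at Almost Every Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive meshes for the binary Mumford-Shah model are meant to spend unknowns only along the interface. This paper proves that this can be achieved with guaranteed error control, and without regularity assumptions on the primal or dual solution. We first derive a convex majorant for the area of the wrongly segmented region. Its infimum equals that area whenever the minimizer is unique. The majorant leads to an adaptive octree method whose polynomial degree grows logarithmically. For every image in $BV\cap L^\infty$ on the unit cube of $\R^n$, $n\ge2$, and almost every choice of the two fixed intensities, the method encloses the exact segmentation up to a region of measure $\varepsilon$. It does so by solving convex programs with $O(\varepsilon^{-(n-1)})$ unknowns in total, up to logarithmic factors. The exponent is optimal among methods that see the image only through its histograms on the cells of an octree. By lifting, the same saving of one dimension holds for scalar total variation problems with a non-convex data term whose label derivative is in $BV\cap L^\infty$, after almost every constant shift of that derivative in $[-1,1]$.
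\end{abstract}

\section{Introduction}\label{sec:intro}
The simplest case of the segmentation model of Mumford and Shah \cite{MuSh89} approximates an image $u_0$ on $\Omega=(0,1)^n$ by a function with two values $c_1\neq c_2$. For fixed values and a weight $\nu>0$, one minimizes
\[
\int_\Omega\theta_1\chi+\theta_2(1-\chi)\dd x+|\D\chi|(\Omega)\,,\qquad\theta_i=\tfrac1\nu(c_i-u_0)^2\,,
\]
over characteristic functions $\chi$. Up to a constant, this energy equals
\begin{equation}\label{eq:MS}
|\D\chi|(\Omega)-\int_\Omega g\chi\dd x\qquad\text{with}\qquad g=\frac{2(c_1-c_2)}{\nu}\Big(u_0-\frac{c_1+c_2}2\Big)\,.
\end{equation}
A common shift of $c_1$ and $c_2$ replaces $g$ by $g-s$ with a constant $s$, which we call the \emph{threshold}. Chan, Esedoglu and Nikolova \cite{ChEsNi06} showed that global minimizers are obtained from a convex problem. Chambolle \cite{Ch04,Ch05} identified the minimizers for all thresholds with the level sets of a single solution of the Rudin-Osher-Fatemi (ROF) model.

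Berkels, Effland and Rumpf \cite{BeEfRu17} asked how to control the area on which a computed segmentation is wrong. Building on the duality gap estimates of Bartels \cite{Ba15}, they bounded the $L^2$-error of a strictly convex relaxation and converted it into an area bound by cutting out the region where the relaxed solution is close to the threshold. In their experiments, adaptive quadtrees save many degrees of freedom. They expected an even larger gain for non-convex problems that are lifted to one more dimension \cite{AlBoDa03,PoCrBi10}. Their analysis leaves open how sharply the area can be estimated and how much adaptivity can gain.

The published convergence theory concerns the ROF model. For data in $BV\cap L^\infty$, standard schemes converge in $L^2$ with order at least $h^{1/4}$, see Wang and Lucier \cite{WaLu11} and Bartels, Nochetto and Salgado \cite{BaNoSa14}. Chambolle and Pock \cite{ChPo20} and Bartels \cite{Ba21} obtained $h^{1/2}$ if a Lipschitz continuous dual solution exists. With $N$ unknowns in the plane, these estimates bound the area mismatch, averaged over the threshold, by $N^{-1/8}$ and $N^{-1/4}$, respectively. Bartels, Tovey and Wassmer \cite{BaToWa21} showed that the dual regularity can fail, and improved the rate for special piecewise constant solutions by grading the mesh towards the jump set. Bartels and Milicevic \cite{BaMi19} and Bartels and Kaltenbach \cite{BaKa23} developed duality gap estimators further and observed improved adaptive rates experimentally. Spencer \cite{Sp18} restricted the computation for \eqref{eq:MS} to a part of the domain, and Dirks and Wirth \cite{DiWi20} designed adaptive finite elements for lifted problems. We are not aware of a published adaptive rate for the area mismatch with general data.

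The purpose of this paper is to answer both open questions. Our main result (Theorem~\ref{thm:main}) concerns an adaptive method with logarithmically growing polynomial degree. For every $u_0\in BV\cap L^\infty$ and almost every threshold, it certifies an area mismatch of order
\[
N^{-1/(n-1)}\quad\text{up to logarithmic factors,}
\]
where $N$ counts the unknowns of all convex programs solved. In the plane this is $N^{-1}$. Some thresholds have to be excluded, because minimizers need not be unique.

The argument is organized as follows. We recall the relaxation and its dual field (see Section~\ref{sec:relax}). Then we replace the global duality gap by a pointwise residual,
\[
\div p+g\phi-|\nabla\phi|\qquad\text{for pairs with}\quad|p|\le\phi\,,
\]
and derive from it an exact convex characterization of the area mismatch (see Section~\ref{sec:exact}). A discrete version decides whole cells, so that only undecided cells need to be refined (see Section~\ref{sec:FE}). The residual is concave in $(\phi,p)$. Lower bounds for it therefore survive mollification, which yields good discrete pairs even for rough solutions (see Section~\ref{sec:construction}). We deduce the rate and a matching lower bound (see Section~\ref{sec:rates}) and apply the result to lifted problems such as stereo matching (see Section~\ref{sec:lifting}).

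Two ingredients have counterparts elsewhere. To perturb the data and then mollify a subsolution of a convex inequality is Krylov's method of shaking the coefficients for Bellman equations \cite{Kr00,BaJa02}. For discrete labeling problems, Shekhovtsov \cite{Sh14} maximized the number of provably decided variables by a linear program.

\section{A Strictly Convex Relaxation and its Dual Field}\label{sec:relax}
Throughout, $n\ge2$, $|F|$ is the Lebesgue measure of a set $F$, and $[u>s]=\{x\in\Omega:u(x)>s\}$. Inclusions involving minimizers hold up to null sets. In view of Section~\ref{sec:lifting}, we measure area with a norm $\gamma$ on $\R^n$ that is invariant under sign changes of the coordinates. Let $\gamma^\circ$ be its dual norm, and fix $\gamma_0,\gamma_1>0$ with $\gamma_0|\xi|\le\gamma(\xi)\le\gamma_1|\xi|$. For $g\in L^\infty(\Omega)$ and $F\subset\Omega$ we set
\[
E_g[F]=P(F)-\int_Fg\dd x\,,\qquad P(F)=\int_\Omega\gamma(\D\chi_F)\,.
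\]
The Euclidean norm gives \eqref{eq:MS}. A set $F$ minimizes $E_g$ if and only if $\Omega\setminus F$ minimizes $E_{-g}$. We fix a number $G>0$, which will bound the data. Generic constants $c,C>0$ depend only on $n$, $\gamma_0$, $\gamma_1$ and $G$. For $BV$ functions we refer to \cite{AmFuPa00}.

Scalar functions are extended to $\R^n$ by even reflection in the faces of $\Omega$. For vector fields, the normal component is reflected oddly and the other components evenly. The extensions live on the torus $\R^n/(2\mathbb Z)^n$. The derivative of an extended $BV$ function does not charge the faces. The same holds for the divergence of a field with $z\cdot\nn=0$ on $\partial\Omega$, where $\nn$ is the outer normal. We mollify with the probability density
\[
\kappa_\ell(x)=\prod_{i=1}^n\frac1{\pi\ell\cosh(x_i/\ell)}\,,\qquad\ell>0\,,
\]
which preserves these symmetries.

Let $u=u_g$ be the minimizer of $\int_\Omega\gamma(\D v)+\frac12\int_\Omega(v-g)^2\dd x$. We use two standard facts (see \cite{AnCaMa04,CaCh06,Ch04}). First, $g\le g'$ implies $u_g\le u_{g'}$. Second, there is a field $z\in L^\infty(\Omega,\R^n)$ with $z\cdot\nn=0$ on $\partial\Omega$ and
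\begin{equation}\label{eq:dual}
\gamma^\circ(z)\le1\,,\qquad\div z=u-g\,,\qquad\int_\Omega\gamma(\D u)=-\int_\Omega u\div z\dd x\,.
\end{equation}
Clearly $u_{g-s}=u_g-s$, $u_{-g}=-u_g$ and $\int_\Omega u_g\dd x=\int_\Omega g\dd x$. Comparison with the solutions for $\max\{g,g'\}$ and $\min\{g,g'\}$ therefore gives the well-known contraction property
\begin{equation}\label{eq:contraction}
\|u_g-u_{g'}\|_{L^1(\Omega)}\le\|g-g'\|_{L^1(\Omega)}\,.
\end{equation}
The next two statements are also known. We include proofs because we need their precise form. Identity \eqref{eq:identity} is usually expressed through Anzellotti's pairing \cite{An83}.

\begin{proposition}[Thresholding]\label{prop:threshold}
The sets $F_{\min}=[u_g>0]$ and $F_{\max}=[u_g\ge0]$ are the smallest and the largest minimizer of $E_g$. For every minimizer $F$ and $\chi=\chi_F$,
\begin{equation}\label{eq:identity}
\div(\chi z)=\gamma(\D\chi)+\chi\,(u_g-g)\qquad\text{as distributions on }\R^n\,.
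\end{equation}
\end{proposition}
\begin{proof}
Every set satisfies $P(F)\ge-\int_F\div z\dd x$. By \eqref{eq:dual} and the coarea formula, equality holds for $F=[u>t]$ and a.e.\ $t$. Letting $t\to0$ from either side and using lower semicontinuity, we get equality for $F_{\min}$ and $F_{\max}$. Hence
\[
E_g[F]\ge-\int_Fu\dd x\ge-\int_\Omega u_+\dd x\,,
\]
with equality for these two sets. Every minimizer thus lies between them and satisfies $P(F)=-\int_F\div z\dd x$.

For $\chi_\ell=\kappa_\ell*\chi$ we have $\div(\chi_\ell z)-\chi_\ell\div z=z\cdot\nabla\chi_\ell\le\kappa_\ell*\gamma(\D\chi)$. As $\ell\to0$, we find that the distribution $\gamma(\D\chi)+\chi\div z-\div(\chi z)$ is non-negative. Its mass on the torus is $2^n(P(F)+\int_F\div z\dd x)=0$, so it vanishes.
\end{proof}

By \emph{cells} of size $h=2^{-j}$ we mean the closed cubes of the uniform grid on $\overline\Omega$. We write $K'\sim K$ if two such cells intersect, including the case $K'=K$. With the volume $\omega_n$ of the unit ball, let
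\[
\vartheta=\omega_n\Big(\frac{\gamma_0}{8\gamma_1}\Big)^n\,,\qquad h_*=\min\Big\{\frac12,\frac{n\gamma_0}{2G}\Big\}\,.
\]

\begin{lemma}[Density]\label{lem:density}
Let $\|g\|_\infty\le G$ and $h\le h_*$, and let $F$ minimize $E_g$. If a cell $K$ satisfies $|K\setminus F|>0$, then $\sum_{K'\sim K}|K'\setminus F|\ge\vartheta h^n$.
\end{lemma}
\begin{proof}
The extension $H$ of $\Omega\setminus F$ minimizes the energy with datum $-g$ on the torus, because the energy of a competitor is at least the sum of its energies in the $2^n$ copies of $\Omega$. Let $x\in K$ be a density point of $H$ and $V(r)=|H\cap B_r(x)|>0$. The isoperimetric inequality and comparison with $H\setminus B_r(x)$ give
\[
n\gamma_0\omega_n^{1/n}V^{1-1/n}\le2\gamma_1V'+GV\qquad\text{for a.e.\ }r\le h_*\,.
\]
Since $V\le\omega_nr^n$, the last term is at most half of the left hand side. Thus $(V^{1/n})'\ge\gamma_0\omega_n^{1/n}/(4\gamma_1)$ and $V(h)\ge2^n\vartheta h^n$. The reflections fold $B_h(x)$ into $B_h(x)\cap\overline\Omega$ at most $2^n$-to-one, and the claim follows.
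\end{proof}

\section{An Exact A Posteriori Estimate for the Area Mismatch}\label{sec:exact}
A \emph{certificate} is a pair of Lipschitz functions $\phi:\overline\Omega\to\R$ and $p:\overline\Omega\to\R^n$ with $\gamma^\circ(p)\le\phi$ in $\Omega$ and $p\cdot\nn=0$ on $\partial\Omega$. Its \emph{residual} is
\[
R_g[\phi,p]=\div p+g\phi-\gamma(\nabla\phi)\,.
\]
Certificates form a convex cone, on which $R_g$ is concave and positively homogeneous. The following lemma shows that a non-negative residual can be positive only inside the minimizers.

\begin{lemma}\label{lem:residual}
Every certificate and every minimizer $F$ of $E_g$ satisfy $\int_{\Omega\setminus F}R_g[\phi,p]\dd x\le0$.
\end{lemma}
\begin{proof}
Let $\chi=\chi_F$. By \eqref{eq:dual} and \eqref{eq:identity}, $\div((1-\chi)z)=(1-\chi)(u-g)-\gamma(\D\chi)$. We integrate by parts, and then test this identity on the torus with $\phi$, which is admissible by mollification. This gives
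\[
\int_{\Omega\setminus F}\div p\dd x=\int_\Omega p\cdot\D\chi\le\int_\Omega\phi\,\gamma(\D\chi)=\int_{\Omega\setminus F}(u-g)\phi+z\cdot\nabla\phi\dd x\,.
\]
It remains to use $u\le0$ outside $F$, $\phi\ge0$, and $z\cdot\nabla\phi\le\gamma(\nabla\phi)$.
\end{proof}

Let $S\subset\Omega$ be any measurable set, for instance a computed segmentation. For two certificates $(\phi,p)$ and $(\psi,q)$ we define
\[
\err_S[\phi,p,\psi,q]=\int_\Omega\big(\chi_S-R_g[\phi,p]\big)_++\big(1-\chi_S-R_{-g}[\psi,q]\big)_+\dd x\,.
\]
This functional is convex and contains no unknown constants.

\begin{theorem}[Error identity]\label{thm:exact}
Let $g\in L^\infty(\Omega)$. Then $|S\Delta F|\le\err_S[\phi,p,\psi,q]$ for all minimizers $F$ of $E_g$ and all certificates, and
\[
\inf\err_S=|S\setminus F_{\min}|+|F_{\max}\setminus S|\,.
\]
In particular, $\inf\err_S=|S\Delta F|$ if the minimizer $F$ is unique.
\end{theorem}
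\begin{proof}
By Lemma~\ref{lem:residual}, every minimizer, including $F_{\min}$, satisfies
\[
|S\setminus F|\le\int_{\Omega\setminus F}\chi_S-R_g[\phi,p]\dd x\le\int_\Omega(\chi_S-R_g[\phi,p])_+\dd x\,.
\]
Conversely, let $\chi=\chi_{F_{\min}}$ and $t>0$. The pair $\phi=t\,\kappa_\ell*\chi$, $p=t\,\kappa_\ell*(\chi z)$ is a certificate. Jensen's inequality and \eqref{eq:identity} give
\[
R_g[\phi,p]\ge t\big(\kappa_\ell*(u_+-g\chi)+g\,(\kappa_\ell*\chi)\big)\,.
\]
As $\ell\to0$, the right hand side converges to $tu_+$ in $L^1(\Omega)$. As $t\to\infty$, $\int_\Omega(\chi_S-tu_+)_+\dd x$ converges to $|S\setminus F_{\min}|$. This settles the first term of $\err_S$. The second term is the first one for $-g$ and $\Omega\setminus S$.
\end{proof}

Lemma~\ref{lem:residual} has a further property that the duality gap lacks: it does not involve the residual on any set already known to lie in $F$. Errors committed there on a coarse mesh therefore never enter the computations on finer meshes.

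\section{Finite Element Discretization and the Adaptive Algorithm}\label{sec:FE}
Let $\|g\|_\infty\le G$. We fix a dyadic mesh size $h\le h_*$ and a degree $k$ with $1\le k\le1/h$. The datum enters only through the numbers
\[
g_K=h^{-n}\int_Kg\dd x\,,\qquad o_K=h^{-n}\int_K|g-g_K|\dd x\,,
\]
which we assume to be available.

\paragraph{Discrete certificates.}
We use continuous functions that are polynomials of degree at most $k$ in each variable on every cell. For such a polynomial $v$ on $K$, let $b_{K,\alpha}v$, $\alpha\in\{0,\dots,k\}^n$, be its coefficients in the tensor product Bernstein basis of degree $k$. This basis is non-negative and sums to one. The coefficients are attached to the \emph{nodes} $\frac hk\mathbb Z^n\cap\overline\Omega$, and continuity means that cells agree on the coefficients at common nodes.

A \emph{discrete certificate} is a finite element pair $(\phi,p)$ with $p\cdot\nn=0$ on $\partial\Omega$ and $\gamma^\circ(b_{K,\alpha}p)\le b_{K,\alpha}\phi$ for all $K$ and $\alpha$. We set
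\[
R_K=\min_\alpha\big(b_{K,\alpha}(\div p+g_K\phi)-\gamma(b_{K,\alpha}\nabla\phi)\big)\,,\qquad M_K=\max_\alpha b_{K,\alpha}\phi\,.
\]
By convexity of the norms, $(\phi,p)$ is a certificate, and
\begin{equation}\label{eq:cellwise}
R_g[\phi,p]\ge R_K-|g-g_K|\,M_K\qquad\text{a.e.\ on }K\,.
\end{equation}

\begin{lemma}[Discrete cut out]\label{lem:cutout}
Let $F$ minimize $E_g$, and let $A\subset F$ be a union of cells. Suppose that a discrete certificate and numbers $y_K\ge0$ and $\sigma\ge0$ satisfy
\begin{equation}\label{eq:constraint}
R_K+\sigma\ge\frac1\vartheta\sum_{K'\sim K,\ K'\not\subset A}(o_{K'}M_{K'}+y_{K'})\qquad\text{for all cells }K\not\subset A\,.
\end{equation}
Then $\sum_{K:\,|K\setminus F|>0}y_K\le\sigma h^{-n}$.
\end{lemma}
\begin{proof}
Let $\lambda_K=h^{-n}|K\setminus F|\in[0,1]$, which vanishes for $K\subset A$. Lemma~\ref{lem:residual} and \eqref{eq:cellwise} give
\[
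\sum_KR_K\lambda_K\le\sum_{K:\,\lambda_K>0}o_KM_K\,.
\]
On the other hand, we multiply \eqref{eq:constraint} by $\lambda_K$, sum over $K$, and apply Lemma~\ref{lem:density} to obtain
\[
\sum_KR_K\lambda_K+\sigma h^{-n}\ge\sum_{K':\,\lambda_{K'}>0}(o_{K'}M_{K'}+y_{K'})\,.
\]
The claim follows by subtraction.
\end{proof}

\paragraph{The convex program.}
An \emph{enclosure} $(A,U,B)$ for $g$ is a partition of the cells into three unions such that $A\subset F\subset\Omega\setminus B$ for every minimizer $F$ of $E_g$. We call $U$ the \emph{undecided region}. The program $\mathcal P(g,A,U,B)$ reads as follows:
\begin{quote}
Maximize $\sum_{K\subset U}y_K$ subject to \eqref{eq:constraint} with $\sigma=h^n/4$. Here $y_K\in[0,1]$ for $K\subset U$ and $y_K=0$ otherwise, and $(\phi,p)$ is a discrete certificate whose coefficients vanish at all nodes outside $U\setminus B$.
\end{quote}
The program is convex, and zero is feasible. On cells of $B$ we have $R_K=M_K=0$, so \eqref{eq:constraint} is void unless $K$ touches $U$. With auxiliary variables for $R_K$ and $M_K$, there are at most
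\begin{equation}\label{eq:size}
C(k+1)^nh^{-n}|U|
\end{equation}
unknowns and constraints. For the Euclidean norm, this is a second order cone program.

\begin{algo}\label{algo}
Let $h_j=2^{-j}$, let $j_0$ be the first index with $h_{j_0}\le h_*$, and choose degrees $1\le k_j\le2^j$. Start with $A=B=\emptyset$ and $U=\overline\Omega$. For $j=j_0,j_0+1,\dots$ do the following.
\begin{enumerate}
\item Subdivide $U$ into cells of size $h_j$.
\item With degree $k_j$, compute feasible points of $\mathcal P(g,A,U,B)$ and $\mathcal P(-g,B,U,A)$ whose values are within $\frac1{16}$ of the suprema. Call their $y$-components $y$ and $y'$.
\item Move the cells with $y_K>\frac14$ from $U$ to $A$, and those with $y'_K>\frac14$ from $U$ to $B$. Call the result $(A_j,U_j,B_j)$.
\end{enumerate}
\end{algo}

By Lemma~\ref{lem:cutout}, a cell with $y_K>\frac14$ lies in every minimizer, and a cell with $y_K'>\frac14$ lies in the complement of every minimizer. By induction, each $(A_j,U_j,B_j)$ is an enclosure. Thus $|U_j|$ is a guaranteed bound for the area mismatch of any set between $A_j$ and $A_j\cup U_j$.

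\section{Construction of Discrete Certificates}\label{sec:construction}
We now show that the programs decide almost all cells. To this end we interpolate a mollified pair $(\chi,\chi z)$. Two properties are needed. The Bernstein coefficients of the interpolated kernel have to be positive, and the interpolation errors have to be small relative to them, even in the tails. This is the reason for our choice of $\kappa_\ell$.

\begin{lemma}\label{lem:kernel}
Let $k\ge1$, $m\ge192$, $a\in\R$ and $f(t)=\cosh(a)/\cosh(a+t/m)$. Let $I$ be the Lagrange interpolation at $0,\frac1k,\dots,1$, and let $b_0,\dots,b_k$ be the Bernstein coefficients of degree $k$ on $[0,1]$. Then, for all $i$,
\[
\tfrac12\le b_iIf\le2\,,\qquad\big|b_i\big((If)'-I(f')\big)\big|\le(96/m)^{k+1}\,.
\]
\end{lemma}
\begin{proof}
The Bernstein coefficients of a product of $k$ affine functions are averages of products of their values at $0$ and $1$. Hence the coefficients of $t^l$, $l\le k$, lie in $[0,1]$. Those of the Lagrange polynomial $\prod_{l\neq j}\frac{kt-l}{j-l}$ are bounded in modulus by $k^k/(j!(k-j)!)$. Summation over $j$ gives
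\begin{equation}\label{eq:stability}
|b_iIv|\le\frac{(2k)^k}{k!}\max_{[0,1]}|v|\le6^k\max_{[0,1]}|v|\,.
\end{equation}
For a polynomial $v$ of degree at most $k$, the coefficients of $v'$ in degree $k-1$ are $k(b_{i+1}v-b_iv)$. Degree elevation takes convex combinations, so
\begin{equation}\label{eq:inverse}
\max_i|b_iv'|\le2k\max_i|b_iv|\,.
\end{equation}

For complex $|\zeta|\le\frac14$, the quotient $\cosh(a+\zeta)/\cosh a=\cosh\zeta+\tanh a\,\sinh\zeta$ differs from $1$ by at most $e^{1/4}-1<\frac12$. Thus $f$ is holomorphic and bounded by $2$ for $|t|\le m/4$. Its $l$th Taylor coefficient at $0$ is therefore bounded by $2(4/m)^l$, and $f(0)=1$. Write $f=T+w$, where $T$ is the Taylor polynomial of degree $k$. Then $|b_iT-1|\le16/m$, and
\[
|w|,\,|w'|\le2\sum_{l>k}(8/m)^l\le4(8/m)^{k+1}\qquad\text{on }[0,1]\,.
\]
By \eqref{eq:stability}, $|b_iIf-1|\le16/m+(48/m)^{k+1}<\frac12$. Finally, $(If)'-I(f')=(Iw)'-I(w')$. By \eqref{eq:stability} and \eqref{eq:inverse}, its coefficients are bounded by $(2k+1)\,6^k\cdot4(8/m)^{k+1}\le(96/m)^{k+1}$.
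\end{proof}

The pair to be mollified belongs to a slightly lowered datum. With a constant $C_0\ge1$ that is chosen below and depends only on $n,\gamma_0,\gamma_1,G$, we set
\[
m=192\,h^{-2/(k+1)}\,,\qquad\ell=mh\,,\qquad r=C_0\,\ell\log(1/h)\,.
\]
For cells $K$ and points $x\in\Omega$, we define
\begin{align*}
d_K&=2n\gamma_1h+\frac{8^n}\vartheta\sum_{K'\sim K}(o_{K'}+h)\,,\\
g^\flat(x)&=\min\{g_K-d_K:\ \operatorname{dist}_\infty(x,K)\le r\}\,.
\end{align*}
Note that $(g-s)^\flat=g^\flat-s$ for every constant $s$.

\begin{lemma}\label{lem:lowered}
For $g\in BV(\Omega)\cap L^\infty(\Omega)$,
\[
\|g-g^\flat\|_{L^1(\Omega)}\le C\,(1+|\D g|(\Omega))\,h^{1-\frac{2n}{k+1}}\log^n(1/h)\,.
\]
\end{lemma}
\begin{proof}
Let $\iota_K$ be the sum of $|g_K-g_{K'}|$ over the cells $K'$ that share a face with $K$. The Poincar\'e inequality and the estimate for translations in $BV$ give
\[
h^n\sum_K(o_K+\iota_K+d_K)\le Ch\,(1+|\D g|(\Omega))\,.
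\]
The cells within $\operatorname{dist}_\infty$-distance $r$ of a cell $K_0$ form a box $\mathcal N(K_0)$. Any two of them are joined inside this box by a chain of distinct cells with common faces. Hence
\[
0\le g_{K_0}-g^\flat\le\sum_{K\in\mathcal N(K_0)}(\iota_K+d_K)\qquad\text{on }K_0\,.
\]
Each cell belongs to at most $(2r/h+3)^n$ such boxes. Summation over $K_0$ and the triangle inequality prove the claim.
\end{proof}

\begin{proposition}[Existence of discrete certificates]\label{prop:complete}
Let $\|g\|_\infty\le G$, $h\le h_*$, $1\le k\le1/h$ and $F^\flat=[u_{g^\flat}>0]$. If $C_0$ is large enough, then for every enclosure $(A,U,B)$ the program $\mathcal P(g,A,U,B)$ has a feasible point with $y_K=1$ for all cells $K\subset U$ that satisfy $|K\cap F^\flat|\ge h^n/3$.
\end{proposition}
\begin{proof}
Let $\chi=\chi_{F^\flat}$, let $z$ be the dual field \eqref{eq:dual} for $g^\flat$, and write $\kappa=\kappa_\ell$. With the cellwise Lagrange interpolation $\mathcal I$ at the nodes, we define on the whole grid
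\[
\phi=\mathcal I(\kappa*\chi)\,,\qquad p=\mathcal I(\kappa*(\chi z))\,.
\]
These functions are continuous. The normal component of $\kappa*(\chi z)$ vanishes on $\partial\Omega$ by symmetry, and hence so does that of $p$. All integrals in this proof extend over $\R^n$.

\emph{Step 1: the coefficients.} Fix a cell $K$ with lowest corner $x_K$ and an index $\alpha$, and abbreviate $b=b_{K,\alpha}$. For $x\in\R^n$ let
\[
\beta(x)=b\,\mathcal I[\kappa(\cdot-x)]\,,\qquad e_i(x)=b\,(\partial_i\mathcal I-\mathcal I\partial_i)[\kappa(\cdot-x)]\,.
\]
The function $\beta$ is a finite linear combination of translates of $\kappa$, and $b\,\partial_i\mathcal I[\kappa(\cdot-x)]=-\partial_i\beta(x)+e_i(x)$. For $t\in[0,1]^n$ we have $\kappa(x_K+ht-x)=\kappa(x_K-x)\prod_if_i(t_i)$ with functions $f_i$ as in Lemma~\ref{lem:kernel}. Both $b$ and $\mathcal I$ are tensor products, and $(96/m)^{k+1}\le h^2/4$. Therefore
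\begin{equation}\label{eq:beta}
2^{-n}\kappa(x_K-x)\le\beta(x)\le2^n\kappa(x_K-x)\,,\qquad|e_i|\le h\beta\,.
\end{equation}
Since $b\phi=\int\beta\chi\dd x$ and $bp=\int\beta\chi z\dd x$ with $\beta>0$, the pair $(\phi,p)$ is a discrete certificate. Moreover, $|\partial_i\log\kappa|\le1/\ell$ implies $\kappa(x_{K'}-x)\le2^n\kappa(x_K-x)$ for $K'\sim K$. Applying \eqref{eq:beta} on both cells, we get
\begin{equation}\label{eq:harnack}
M_{K'}\le8^n\,b\phi\qquad\text{for all }K'\sim K\,.
\end{equation}

\emph{Step 2: the residual.} Let $e=(e_1,\dots,e_n)$. We have $b\nabla\phi=\int\beta\,\D\chi+\int e\chi\dd x$, and thus
\[
\gamma(b\nabla\phi)\le\int\beta\,\gamma(\D\chi)+n\gamma_1h\,b\phi\,.
\]
Next we test \eqref{eq:identity} for $g^\flat$ with $\beta$. As $\chi\,u_{g^\flat}\ge0$ and $|z_i|\le\gamma_1$, we find
\[
b\div p=\int(-\nabla\beta+e)\cdot z\,\chi\dd x\ge\int\beta\,\gamma(\D\chi)-\int\beta\chi g^\flat\dd x-n\gamma_1h\,b\phi\,.
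\]
The perimeter terms cancel in the difference, so that
\begin{equation}\label{eq:difference}
b(\div p+g_K\phi)-\gamma(b\nabla\phi)\ge(d_K-2n\gamma_1h)\,b\phi+\int\beta\chi\,(g_K-d_K-g^\flat)\dd x\,.
\end{equation}
The last integrand is non-negative for $|x-x_K|_\infty\le r$. This follows from the definition of $g^\flat$, because folding $x$ back into $\overline\Omega$ does not increase its distance to $x_K$. Elsewhere we use $|g_K-d_K-g^\flat|\le C$, the bound \eqref{eq:beta}, and the exponential decay of $\kappa$. The last integral is hence at least $-\tau$, where
\[
\tau=C\exp(-r/\ell)=Ch^{C_0}\,.
\]
Here and in the rest of the proof, $c$ and $C$ do not depend on $C_0$. We insert \eqref{eq:harnack} and the definition of $d_K$ into \eqref{eq:difference} and minimize over $\alpha$. This yields
\begin{equation}\label{eq:global}
R_K+\tau\ge\frac1\vartheta\sum_{K'\sim K}(o_{K'}M_{K'}+hM_{K'})\qquad\text{for all cells }K\,.
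\end{equation}

\emph{Step 3: localization.} By \eqref{eq:global}, Lemma~\ref{lem:cutout} applies with the empty set in place of $A$, with $y_K=hM_K$ and with $\sigma=\tau$. Since $B$ lies outside the minimizers of $E_g$, it gives
\[
M_K\le\tau h^{-n-1}\qquad\text{for all }K\subset B\,.
\]
Let $(\tilde\phi,\tilde p)$ be the discrete certificate obtained by setting all coefficients at nodes outside $U\setminus B$ to zero. Denote its cell quantities by $\tilde R_K$ and $\tilde M_K\le M_K$. On a cell $K\not\subset A$, only coefficients at nodes in $B$ have changed, and these were of size at most $C\tau h^{-n-1}$. By \eqref{eq:inverse} and $k\le1/h$, it follows that $\tilde R_K\ge R_K-C\tau h^{-n-3}$. Hence
\begin{equation}\label{eq:local}
\tilde R_K+C\tau h^{-n-3}\ge\frac1\vartheta\sum_{K'\sim K}(o_{K'}\tilde M_{K'}+hM_{K'})\qquad\text{for all }K\not\subset A\,.
\end{equation}

\emph{Step 4: scaling.} If $|K\cap F^\flat|\ge h^n/3$, then
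\[
M_K\ge\phi(x_K)=(\kappa*\chi)(x_K)\ge\tfrac13(2\pi m)^{-n}\ge ch^n\,,
\]
because $m\le192/h$. Let $\mu=c^{-1}h^{-n-1}$. We take the certificate $(\mu\tilde\phi,\mu\tilde p)$ and set $y_K=\min\{1,\mu hM_K\}$ for $K\subset U$. Then $y_K=1$ on the required cells. By \eqref{eq:local}, this point is feasible provided that $C\mu\tau h^{-n-3}\le h^n/4$, that is, $Ch^{C_0}\le h^{3n+4}$. Since $h\le\frac12$, this holds for a sufficiently large $C_0$.
\end{proof}

\section{Convergence Rates and their Optimality}\label{sec:rates}
The set $F^\flat$ does not depend on the earlier steps of the algorithm. For different thresholds, the sets $F^\flat$ are the level sets of one function. These two facts lead to the main result.

\begin{theorem}[Adaptive rate for the area mismatch]\label{thm:main}
Let $g\in BV(\Omega)\cap L^\infty(\Omega)$ and $\Sigma=\{s\in\R:\|g-s\|_\infty\le G\}$. For $s\in\Sigma$, consider any run of Algorithm~\ref{algo} for the datum $g-s$, and let $\varrho_j=h_j^{1-2n/(k_j+1)}$.
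\begin{enumerate}
\item[(i)] For every $s\in\Sigma$ and $j\ge j_0$, all minimizers $F$ of $E_{g-s}$ satisfy $A_j\subset F\subset A_j\cup U_j$, and
\[
|U_j|\le\inf_{\eta>0}\Big(6\,\big|[\,|u_g-s|\le\eta\,]\big|+\frac C\eta\,(1+|\D g|(\Omega))\,j^n\varrho_j\Big)\,.
\]
\item[(ii)] There is a function $\Lambda\ge0$, independent of the run, with $\int_\Sigma\Lambda\dd s\le C(1+|\D g|(\Omega))$ and
\[
|U_j|\le\Lambda(s)\,j^{n+2}\varrho_j\qquad\text{for all }s\in\Sigma\text{ and }j\ge j_0\,.
\]
\item[(iii)] Let $k_j=j$. For almost every $s\in\Sigma$ there is a constant $C_s$ such that, for every $\varepsilon\in(0,\frac12)$, the algorithm reaches $|U_j|\le\varepsilon$ within $C_s\log(1/\varepsilon)$ steps. The total number of unknowns and constraints of all programs solved until then is at most
\[
C_s\,\varepsilon^{-(n-1)}\log^{n(n+3)}(1/\varepsilon)\,.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
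The inclusions were shown in Section~\ref{sec:FE}. For the parameters $h=h_j$ and $k=k_j$, let
\[
\underline u=u_{g^\flat}\,,\qquad\overline u=-u_{(-g)^\flat}\,,\qquad Z_j(s)=[\,\underline u\le s\le\overline u\,]\,.
\]
By \eqref{eq:contraction} and Lemma~\ref{lem:lowered},
\begin{equation}\label{eq:close}
\|\underline u-u_g\|_{L^1(\Omega)}+\|\overline u-u_g\|_{L^1(\Omega)}\le\delta_j:=C(1+|\D g|(\Omega))\,j^n\varrho_j\,.
\end{equation}
We claim that
\begin{equation}\label{eq:undecided}
|U_j|\le6\,|Z_j(s)|\,.
\end{equation}
Let $N$ and $N'$ be the numbers of undecided cells of size $h$ before and after step $j$. Among the former, let $N_0$ be the number of cells in which each of the sets $[\underline u>s]$ and $[\overline u<s]$ fills less than a third of the volume. Then $N_0h^n\le3|Z_j(s)|$. These two sets are the sets $F^\flat$ for the data $g-s$ and $s-g$. Proposition~\ref{prop:complete} and the tolerance in the algorithm therefore give
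\[
\sum_K(y_K+y_K')\ge N-N_0-\tfrac18\,.
\]
Fix a minimizer $F$. Every cell satisfies $|K\setminus F|>0$ or $|K\cap F|>0$. Lemma~\ref{lem:cutout}, applied to both programs, thus yields $\sum_K\min\{y_K,y'_K\}\le\frac12$. The marking rule implies $\sum_K\max\{y_K,y_K'\}\le N-\frac34N'$. Altogether, $N'\le\frac43N_0+\frac56$. For non-negative integers this implies $N'\le2N_0$, and \eqref{eq:undecided} follows.

The set $Z_j(s)$ is contained in the union of $[\,|u_g-s|\le\eta\,]$, $[u_g-\underline u>\eta]$ and $[\overline u-u_g>\eta]$. Markov's inequality, \eqref{eq:close} and \eqref{eq:undecided} prove (i).

By Fubini's theorem, $\int_\R|Z_j(s)|\dd s=\int_\Omega(\overline u-\underline u)_+\dd x\le\delta_j$. Hence (ii) holds with
\[
\Lambda(s)=6\sum_{j\ge j_0}\frac{|Z_j(s)|}{j^{n+2}\varrho_j}\,.
\]

For (iii), let $\Lambda(s)<\infty$, which holds for almost every $s$. The choice $k_j=j$ gives $\varrho_j\le4^n2^{-j}$. Let $J\ge j_0$ be the first index with $4^n\Lambda(s)J^{n+2}2^{-J}\le\varepsilon$. Then $|U_J|\le\varepsilon$, $J\le C_s\log(1/\varepsilon)$ and $2^J\le C_s\varepsilon^{-1}\log^{n+2}(1/\varepsilon)$. By \eqref{eq:size} and (ii), the total size of the programs is at most
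\[
C+C\sum_{j_0<j\le J}j^n2^{jn}|U_{j-1}|\le C_sJ^{2n+2}2^{J(n-1)}\,.
\]
Since $2n+2+(n+2)(n-1)=n(n+3)$, the proof is complete.
\end{proof}

For $G\ge2\|g\|_\infty$, the set $\Sigma$ contains all thresholds with a non-trivial minimizer. By \eqref{eq:MS}, part (iii) thus applies to every image in $BV\cap L^\infty$, every weight $\nu$, every contrast $c_1-c_2\neq0$, and almost every value of $c_1+c_2$. Part (i) has the form of the cut out estimate in \cite{BeEfRu17}. For $k_j=j$, it shows that $|U_j|\to0$ at every threshold with a unique minimizer. For a fixed degree $k\ge2n$, part (ii) gives an algebraic rate whose exponent approaches that of (iii) as $k\to\infty$.

Algorithm~\ref{algo} uses only the means and mean deviations of the datum on the cells of an octree, by which we mean a partition of $\Omega$ into dyadic cubes together with their ancestors. The exponent $n-1$ cannot be improved with this kind of information, even if the whole distribution of values on each cell is known.

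\begin{proposition}[Lower bound]\label{prop:lower}
Let $\gamma$ be the Euclidean norm and $N\ge1$. For all $t$ in a subset of $[\frac14,\frac34]$ of measure $\frac14$, the datum $g=64(t-x_n)$ has the following property. For every octree with at most $N$ leaves, there is a datum $g'$ with $\|g'\|_\infty\le64$ and $|\D g'|(\Omega)\le C$ that has the same distribution as $g$ on every leaf, such that
\[
|F\Delta F'|\ge2^{-9}N^{-1/(n-1)}
\]
for all minimizers $F$ of $E_g$ and $F'$ of $E_{g'}$.
\end{proposition}
\begin{proof}
On a line in direction $x_n$, the interval $(0,t)$ is the unique minimizer of the one-dimensional energy, because $32t^2>1$ and $32(1-t)^2>1$. By slicing, $F=[x_n<t]$ is the unique minimizer of $E_g$.

Let $h$ be the largest dyadic mesh size with $h\le\frac14N^{-1/(n-1)}$. Consider the horizontal layer of cells of size $h$ that contains the height $t$, and let $t_0$ be its middle height. We assume $|t-t_0|\le h/4$, which holds for half of all $t\in[\frac14,\frac34]$. The layer has $h^{1-n}\ge4N$ cells, of which at most $N$ are not contained in a leaf. In all its other cells we reflect $g$ in the plane $x_n=t_0$. The resulting datum $g'$ has the required distributions and bounds, and $|g'-g|\le64h$.

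Within the layer, the horizontal mean of $g'$ is affine in $x_n$ with slope at least $32$. The function $t'\mapsto E_{g'}[[x_n<t']]$ hence has second derivative at most $-32$ there. At one of the points $t'=t\pm h/4$, its value is at most $E_{g'}[F]-h^2$. Consequently,
\[
-h^2\ge E_{g'}[F']-E_{g'}[F]\ge E_g[F']-E_g[F]-64h\,|F\Delta F'|\ge-64h\,|F\Delta F'|\,.
\]
The claim follows from $h\ge\frac18N^{-1/(n-1)}$.
\end{proof}

A method that sees only these distributions cannot distinguish $g$ from $g'$. It therefore cannot guarantee a mismatch below $2^{-10}N^{-1/(n-1)}$. The condition $|t-t_0|\le h/4$ holds on infinitely many dyadic scales for every $t$ that is not a dyadic rational. Excluding a null set of thresholds thus does not remove the obstruction.

\section{Application to Non-Convex Problems via Lifting}\label{sec:lifting}
Let $d\ge1$ and $Q=(0,1)^d$, and normalize the label range to $\Gamma=[\frac14,\frac34]$. We consider
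\[
J_s[v]=|\D v|(Q)+\int_Q\rho(x,v(x))+s\,v(x)\dd x\,,\qquad v\in BV(Q,\Gamma)\,,
\]
where $\rho(x,t)=\rho_0(x)+\int_{1/4}^tf(x,t')\dd t'$ with $\rho_0\in L^1(Q)$ and $f\in BV\cap L^\infty$ on $Q\times(\frac14,\frac34)$. No convexity of $\rho$ is assumed. An example is the stereo matching term $\rho(x,t)=\frac1\nu|I_1(x)-I_2(x_1+t,x_2)|$ for images $I_1,I_2\in C^{1,1}(\R^2)$. Indeed, this function is Lipschitz and semiconvex on $Q\times\Gamma$, so its gradient is bounded and of bounded variation.

Following Pock et al.\ \cite{PoScGr08,PoCrBi10}, we pass to subgraphs in $\Omega=Q\times(0,1)$, so that $n=d+1$. With $L=\|f\|_\infty+1$ and $G=7L$, we define
\[
\gamma(\xi',\xi_n)=|\xi'|+L|\xi_n|\,,\qquad g(x,t)=\begin{cases}6L&t<\frac14\,,\\-f(x,t)&t\in\Gamma\,,\\-6L&t>\frac34\,.\end{cases}
\]

\begin{theorem}[Adaptive rate for lifted problems]\label{thm:lifted}
For almost every $s\in[-1,1]$ there is a constant $C_s$ with the following property. For every $\varepsilon\in(0,\frac12)$, Algorithm~\ref{algo} with datum $g-s$ and $k_j=j$ yields piecewise constant functions $v^-$ and $v^+$ such that
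\[
v^-\le v\le v^+\ \text{ a.e.\ for every global minimizer }v\text{ of }J_s\,,\qquad\|v^+-v^-\|_{L^1(Q)}\le\varepsilon\,.
\]
The total number of unknowns and constraints is at most $C_s\,\varepsilon^{-d}\log^{(d+1)(d+4)}(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Let $F_v=\{(x,t):t<v(x)\}$. By the coarea formula, $E_{g-s}[F_v]-J_s[v]$ does not depend on $v$. For a set $F\subset\Omega$ of finite perimeter, let $v(x)=\frac14+\int_\Gamma\chi_F(x,t)\dd t$. We show that $E_{g-s}[F_v]\le E_{g-s}[F]$.

We have $|\D_x\chi_{F_v}|(\Omega)=|\D v|(Q)\le|\D_x\chi_F|(\Omega)$. By slicing, it remains to compare, for a.e.\ $x$, the column energies
\[
L\cdot\#\{\text{jumps of }\chi\}-\int_0^1\chi\,(g-s)\dd t
\]
of $\chi=\chi_F(x,\cdot)$ and $\chi_0=\chi_{(0,v(x))}$. A deviation of $\chi$ from $\chi_0$ outside $\Gamma$ costs at least $5L$ per unit length. Deviations inside $\Gamma$ gain at most $L/2$ in total. There are four cases.
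\begin{itemize}
\item If $\chi$ has at least two jumps, the additional jump costs $L$.
\item If $\chi$ has a single upward jump, it deviates outside $\Gamma$ on a length of at least $\frac14$, which costs at least $5L/4$.
\item If $\chi$ has a single downward jump, it agrees with $\chi_0$ on $\Gamma$.
\item If $\chi$ is constant, it agrees with $\chi_0$ on $\Gamma$. It saves $L$ for the missing jump and pays at least $5L/4$ outside $\Gamma$.
\end{itemize}
In each case the column energy of $\chi$ is at least that of $\chi_0$.

Hence $J_s$ has minimizers, and their subgraphs minimize $E_{g-s}$. Let $v^-(x)$ and $1-v^+(x)$ be the lengths of the sections of $A_j$ and $B_j$ above $x$. Then $v^-\le v\le v^+$ for every minimizer $v$, and $\|v^+-v^-\|_{L^1(Q)}=|U_j|$. Since $g\in BV(\Omega)\cap L^\infty(\Omega)$, Theorem~\ref{thm:main}~(iii) concludes the proof.
\end{proof}

Up to logarithms, the count $\varepsilon^{-d}$ is the number of pixels of a grid of width $\varepsilon$ on the original domain $Q$. In this sense adaptivity removes the dimension added by the lifting, which confirms the expectation of \cite{BeEfRu17} for this class of problems.

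\section{Conclusions}
When the minimizer is unique, the area mismatch in the binary Mumford-Shah model is the infimum of a convex majorant. The underlying certificates are local and stable under mollification. For all data in $BV\cap L^\infty$ and almost every threshold, they give guaranteed enclosures with a number of unknowns that scales, up to logarithms, like that of a mesh on the interface. The same holds for the lifted problems of Section~\ref{sec:lifting}.

These results bound the size of the convex programs and not the time needed to solve them. The constants in the proofs are large, and the method has not been tested numerically. It remains open whether elements of low degree attain the same rate. The lower bound also leaves room for faster rates if higher moments of the image are available on each cell.

\end{document}
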